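# The Price of Recalibration by Transport: Reliability, Grouping and Rotation

Claude

*Autonomous unpublished manuscript*

**Abstract.** With two classes, a monotone map can calibrate any score without increasing its loss. Optimal transport maps have been proposed as the multi-class counterpart of monotone maps. We ask how much grouping loss must be accepted in order to calibrate a score by such a map. With three or more classes, the worst-case price for a score with $n$ equally likely values is $\Theta(n^2)$ times its miscalibration, with constants independent of the number of classes. For a score with a regular density, a residual of size $\varepsilon$ adds order $\varepsilon^2$ to the Brier loss, but removing it costs at least order $\varepsilon$ unless it is a gradient field. Some almost calibrated scores have no calibrated transport except the constant forecast. Such scores exist even if all monotone maps are allowed, and for every smooth nondegenerate transport cost. Two successive transports make the price vanish with the miscalibration, and four remove it.

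## 1 Introduction

Binary isotonic regression has three properties at once. It respects the order of the score, its output is calibrated, and its population loss is no larger than that of the score. Pooling discards some information, but the gain in reliability always covers this loss.

Charpentier and Fernandes Machado (2026) measure discarded information by the *grouping* term of a proper-loss decomposition. They also interpret increasing recalibrators as transport maps, and ask which transport structure on the simplex would suit several classes. Combining these two ideas gives a quantitative question: **how much grouping must a transport map create in order to bring the reliability term to zero?** We show that from three classes on, this price can exceed the gain by an arbitrarily large factor. The reason is that the calibration residual can circulate around the simplex, which the gradient of a potential cannot do.

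### 1.1 Setup and notation

The label $Y$ takes $K$ values. We identify the affine hull of the simplex $\Delta$ isometrically with $\mathbb R^d$, where $d=K-1$, and write $\|Z\|^2=\mathbb E|Z|^2$. A score is a random variable $S\in\Delta$. Set $C=\mathbb P(Y\in\cdot\mid S)$ and $\bar Q=\mathbb E C$.

A *recalibration* is a score $G=g(S)$ with $g$ measurable. With $C_G=\mathbb E[C\mid G]$, its reliability, added grouping and resolution are
$$
\mathrm{Rel}(G)=\|G-C_G\|^2,\qquad \mathrm{Grp}(G)=\|C-C_G\|^2,\qquad \mathrm{Res}(G)=\|C_G-\bar Q\|^2 .
$$
It is *calibrated* if $G=C_G$. Every conditional expectation of $C$ given a function of $S$ is calibrated. We have $\|G-C\|^2=\mathrm{Rel}(G)+\mathrm{Grp}(G)$, so the Brier loss $\ell$ satisfies
$$
\mathbb E\,\ell(G,Y)-\mathbb E\,\ell(S,Y)=\mathrm{Rel}(G)+\mathrm{Grp}(G)-\mathrm{Rel}(S). \tag{1}
$$

We call $G$ a *transport* of $S$ if $(S,G)$ minimizes $\mathbb E|S-G|^2$ among all couplings of its two marginals. Equivalently, $G\in\partial\varphi(S)$ almost surely for some convex Lipschitz $\varphi$. This is also equivalent to cyclic monotonicity of $g$ on a set of full probability (Villani, 2009, Chapter 5). Our object of study is
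$$
\mathrm{Price}(S)=\inf\{\mathrm{Grp}(G): G\text{ is a calibrated transport of }S\}.
$$
The constant $\bar Q$ is admissible, so $\mathrm{Price}(S)\le\mathrm{Res}(S)$. By (1), if $\mathrm{Price}(S)>\mathrm{Rel}(S)$, then every calibrated transport is worse than the uncorrected score.

Most of our examples lie in the triangle spanned by three classes. We take its centre as the origin, and it contains the disc of radius $0.4$. In this plane, $R_\theta$ is the rotation by $\theta$ and $J=R_{\pi/2}$. Any relation $C=c(S)$ is realized by drawing $Y$ from $c(S)$. A calibrated $G$ lies in the convex hull of the support of $C$. Hence a common dilation of $S$ and $C$ multiplies $\mathrm{Rel}$, $\mathrm{Res}$ and $\mathrm{Price}$ by the same factor, and examples may be written at unit scale.

### 1.2 Related work

Decompositions such as (1) are developed by Bröcker (2009), Kull and Flach (2015), and Charpentier and Fernandes Machado (2026). The closest work concerns multi-class isotonic regression. Bao, Eshraghi and Wang (2026) fit a transport map by least squares. They prove that the fit is cyclically monotone and assess its calibration empirically. Berta, Bach and Jordan (2024) obtain exact in-sample calibration by recursive binning. They enforce a ROC-based monotonicity only at the chosen splits, noting that the full condition is too restrictive. To our knowledge, the cost of requiring both calibration and cyclic monotonicity has not been bounded before.

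Related fixed-point conditions arise in cheap talk (Crawford and Sobel, 1982). Levy and Razin (2007) study large biases in several dimensions, and Förster and Riedel (2011) study biased Voronoi partitions.

Several of our tools have known sources. The angle $\pi/n$ is Asplund's (1970) threshold for a rotation to be $n$-cyclically monotone. Our pooling procedure modifies the method of Hartigan (1975), whose gaps between clusters were analyzed by Telgarsky and Vattani (2010). Brenier (1991) observed that polar factorization linearizes to the Helmholtz decomposition. The cancellation in Proposition 3.1 is the one behind second-order error bounds for stationary quantizers (Pagès, 1998). We treat monotone maps through the parametrization of Minty (1962), following Alberti and Ambrosio (1999). Section 5 uses the penalized $k$-means objective of Kulis and Jordan (2012). Its four-stage result is analogous to factorizations into positive definite matrices (Ballantine, 1968).

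### 1.3 Contributions and organization

**Contributions.** For $K\ge3$ we prove the following.

- **The worst-case price for discrete scores.** For $n$ equally likely values, the largest ratio $\mathrm{Price}/\mathrm{Rel}$ lies between $n^2/\pi^2$ and $(n+1)^2$.
- **A square-root law for continuous scores.** Along every non-gradient direction of miscalibration, the price is at least of order $\sqrt{\mathrm{Rel}}$, and this order can be attained. We also find the exact asymptotic reliability reachable on a smaller budget.
- **Collapse in other geometries.** An almost calibrated score can lose all its resolution, even with all monotone maps allowed or with a different smooth cost.
- **Recovery by composition.** Two transports achieve price at most $22\,\mathrm{Rel}^{2/(K+1)}$ for every score. With four, the price is zero.

**Organization.** Sections 2 and 3 treat discrete and continuous scores. Section 4 varies the geometry, and Section 5 studies compositions. Proofs are in Appendix A.

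## 2 The price of calibration

### 2.1 From two classes to three

The benchmark is a classical property of isotonic regression (Barlow et al., 1972).

**Proposition 2.1 (Binary case).** *If $K=2$, then $\mathrm{Price}(S)\le\mathrm{Rel}(S)$.*

The proof uses the fact that non-decreasing maps are closed under composition. Gradients of convex functions lack this property when $d\ge2$.

**Example 2.2 (A slightly rotated score).** Let $S$ have a rotation-invariant law on the disc of radius $1/4$, and let $C=S+\tau JS$ with $0<\tau\le1$. For a transport $G$, the pair $(R_\theta S,G)$ has the same marginals as $(S,G)$. Thus $\mathbb E[R_\theta S\cdot G]$ is maximal at $\theta=0$, which gives $\mathbb E[JS\cdot G]=0$.

Put $\bar S=\mathbb E[S\mid G]$, so that $C_G=\bar S+\tau J\bar S$. Then
$$
\tau\|\bar S\|^2=\mathbb E[J\bar S\cdot(C_G-G)]\le\|\bar S\|\sqrt{\mathrm{Rel}(G)},
$$
and therefore
$$
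\mathrm{Rel}(G)\ge\frac{\tau^2}{1+\tau^2}\,\mathrm{Res}(G).
$$
Equality holds for $G=S$. A transport that halves the reliability term must give up at least half of the resolution, however small $\tau$ is. A calibrated transport gives up all of it.

### 2.2 Scores with finitely many values

For tree-based or quantized scores the price is controlled, and we can determine its order.

**Theorem 2.3 (Quadratic law).** *Let $K\ge3$.*

*(a) If $S$ takes finitely many values, each with probability at least $p$, then*
$$
\mathrm{Price}(S)\le(1+1/p)^2\,\mathrm{Rel}(S).
$$

*(b) For $n\ge3$, the supremum over miscalibrated scores with $n$ equally likely values satisfies*
$$
\frac{n^2}{\pi^2}\le\frac1{\sin^2(\pi/n)}\le\sup\frac{\mathrm{Price}(S)}{\mathrm{Rel}(S)}\le(n+1)^2 .
$$

The upper bound depends neither on $K$ nor on the distances between score values. The lower bound shows that Proposition 2.1 already fails with three classes and three values.

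Part (a) is constructive. Let $s_i$ have probability $m_i$. For a block $A$ of values, let $M_A$ be its probability and $s_A$ its mean score. For a partition into blocks, define
$$
\Phi=\sum_A\sum_{i\in A}m_i|s_i-s_A|^2-L\sum_AM_A^2,\qquad L=\mathrm{Rel}(S)/p^2. \tag{2}
$$
Start from singletons, and move one value to another block whenever this strictly decreases $\Phi$. When no move remains, predict the mean of $C$ on each block. The second term of (2) creates a margin between blocks that is wide enough to absorb the calibration residual.

## 3 Scores with a density

### 3.1 Circulation forces grouping

In this section, $S$ has a density $\rho$ on a convex open set $\Omega$ whose closure lies in the interior of $\Delta$. We assume that $\rho$ is locally Lipschitz on $\Omega$ and bounded between positive constants. Let
$$
\mathcal V=\{w/\rho:\ w\in C_c^\infty(\Omega;\mathbb R^d),\ \operatorname{div}w=0\}.
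$$
These fields, extended by zero, are Lipschitz on $\mathbb R^d$, and their flows preserve the law of $S$. We abbreviate $\|h(S)\|$ to $\|h\|$.

**Proposition 3.1 (Circulation inequality).** *For every transport $G$ and every $h\in\mathcal V$,*
$$
\mathbb E[(C-S)\cdot h(S)]\le \mathrm{Lip}(h)\Big(\mathrm{Grp}(G)+\sqrt{\mathrm{Grp}(G)\,\mathrm{Rel}(S)}\Big)+\|h\|\sqrt{\mathrm{Rel}(G)} .
$$

The left side is linear in the residual $C-S$, whereas $\mathrm{Rel}(S)$ is quadratic in it. This difference produces the next result.

### 3.2 A square-root law

Fix the law of $S$ and a bounded measurable field $v$. Consider conditional laws $C_\varepsilon$ with
$$
\|C_\varepsilon-S-\varepsilon v(S)\|=o(\varepsilon)\qquad(\varepsilon\downarrow0).
$$
All terms below are computed under $C_\varepsilon$. In particular, $\mathrm{Rel}(S)=\varepsilon^2\|v\|^2+o(\varepsilon^2)$.

Let $v_\circ$ be the orthogonal projection of $v$ onto the closure of $\mathcal V$ in $L^2(\rho)$. This is the rotational part of $v$ in the Helmholtz decomposition, and it vanishes exactly when $v$ is a gradient. For $K\ge3$, the gradients form a proper closed subspace of $L^2(\rho)$.

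**Theorem 3.2 (What transport can remove).**

*(a) If $v_\circ\ne0$, there is $c>0$ such that $\mathrm{Price}(S)\ge c\,\varepsilon$ for all small $\varepsilon$.*

*(b) For every budget $0\le b(\varepsilon)=o(\varepsilon)$,*
$$
\inf\{\mathrm{Rel}(G): G\text{ is a transport},\ \mathrm{Grp}(G)\le b(\varepsilon)\}=\varepsilon^2\|v_\circ\|^2+o(\varepsilon^2).
$$

*(c) A transport of smallest Brier loss has reliability $\varepsilon^2\|v_\circ\|^2+o(\varepsilon^2)$.*

The reliability term thus splits into two parts. The gradient part can be removed with no added grouping. Removing any fixed fraction of the rotational part costs at least order $\varepsilon$, for a gain of order $\varepsilon^2$. Part (c) identifies the miscalibration left by the population version of the least-squares problem of Bao et al. (2026).

**Example 3.3 (A wrong class prior).** In simplex coordinates, let $C_{\varepsilon,k}\propto S_ke^{\varepsilon\beta_k}$ with $\beta$ non-constant. Then $v(s)_k=s_k(\beta_k-\beta\cdot s)$. For tangent vectors $x$ and $y$,
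$$
y\cdot Dv(s)x-x\cdot Dv(s)y=(\beta\cdot y)(s\cdot x)-(\beta\cdot x)(s\cdot y).
$$
This vanishes for all $x,y$ only when $s$ lies on one line through the centre of $\Delta$. For $K\ge3$, the field $v$ is therefore not a gradient, and Theorem 3.2(a) applies to a small shift in class proportions.

Example 2.2 rules out a general upper bound that vanishes with $\varepsilon$. Nevertheless, the order in part (a) cannot be improved.

**Proposition 3.4 (The order $\varepsilon$ is attained).** *Let $K=3$. At unit scale, take $\Omega=(-1,1)^2$ and*
$$
\rho(x)=\frac{2+x_1x_2}{8},\qquad v(x)=\Big(\frac{-x_2}{2+x_1x_2},\,0\Big),\qquad C_\varepsilon=S+\varepsilon v(S).
$$
*Then $\mathrm{Price}(S)=\Theta(\varepsilon)$ along the sequence $\varepsilon=1/(3m^2)$, $m\to\infty$.*

## 4 Other geometries on the simplex

### 4.1 Monotone maps

Call $G=g(S)$ *monotone* if $(g(s)-g(s'))\cdot(s-s')\ge0$ for all $s,s'$ in a set of full probability. Every transport is monotone. So is the map $I+\tau J$, and hence this relaxation repairs Example 2.2. An arbitrarily small change to that example defeats it.

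**Theorem 4.1 (Collapse for monotone maps).** *Let $K\ge3$ and $0<\tau\le1$. There is a score with $|S-C|\le\tau$ almost surely and $\mathrm{Res}(S)\ge0.03$ whose only calibrated monotone recalibration is the constant $\bar Q$.*

We round $C$ to a fine grid. Calibration then forces the derivative of a monotone recalibrator to be singular, and a singular monotone $2\times2$ matrix is symmetric. The extra freedom to rotate is lost.

### 4.2 General transport costs

Call a measurable cost $\kappa:\Delta\times\Delta\to[0,\infty]$ *regular* if it vanishes on the diagonal and, for some interior point $s_0$, the following hold:

- $\kappa$ is $C^2$ near $(s_0,s_0)$;
- the Hessian of $\kappa(s_0,\cdot)$ at $s_0$ is positive definite.

Examples include the Kullback–Leibler divergence in either direction, and the squared Mahalanobis, Hellinger, Fisher–Rao and Aitchison distances. A *$\kappa$-transport* is a recalibration $G$ such that $(S,G)$ is an optimal coupling for $\kappa$.

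**Theorem 4.2 (Collapse for every regular cost).** *Let $K\ge3$, let $\kappa$ be regular, and let $0<\tau\le1$. There is a score with $0<\mathrm{Rel}(S)\le\tau^2\,\mathrm{Res}(S)$ whose only calibrated $\kappa$-transport is $\bar Q$.*

No regular cost therefore restores the binary guarantee. In both theorems the calibrated output is constant, so the whole resolution is lost under every proper loss.

## 5 Stagewise recalibration

Consider chains $S=T_0,T_1,\dots,T_k=G$ in which each score is a transport of the previous one and $G$ is calibrated. Let $\mathrm{Price}_k(S)$ be the infimum of $\mathrm{Grp}(G)$ over such chains. For two classes this does not depend on $k$.

**Theorem 5.1 (Two and four stages).** *Let $K\ge3$, and let $S$ be any score.*

*(a) We have $\mathrm{Price}_2(S)\le22\,\mathrm{Rel}(S)^{2/(K+1)}$. If $S$ takes $n$ values, with arbitrary probabilities, then also $\mathrm{Price}_2(S)\le(1+2\sqrt n)^2\,\mathrm{Rel}(S)$.*

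*(b) We have $\mathrm{Price}_4(S)=0$.*

In part (a), the first stage bins the score into Voronoi cells. The second replaces each centre by the conditional label law of its cell. The bins are chosen so that this law lies in the cell itself, which preserves a form of order-consistency. Part (b) shows that longer compositions can approximate any $C$, so they no longer act as a shape constraint.

## 6 Discussion and conclusion

**Implications for practice.** A recalibrator based on one transport map can remain miscalibrated with unlimited data. The statistic $\mathbb E[(\mathrm{onehot}(Y)-S)\cdot h(S)]$, for $h\in\mathcal V$, detects this obstruction. It requires the law of the score but no estimate of $C$. When exact calibration is needed, the binning of Theorem 5.1(a) has a guarantee that no single transport can offer.

**Limitations.** Our results are population statements, and we make no claim about sample size or running time. The upper bounds concern the Brier loss. The lower bounds on the price also hold for log-loss, since $\mathrm{KL}(q\|p)\ge|q-p|^2$. The constants in Theorem 2.3 differ asymptotically by a factor $\pi^2$. Theorem 4.2 does not cover non-smooth costs such as $|s-p|$.

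**Outlook.** We do not know whether $\mathrm{Price}_2=O(\mathrm{Rel})$, or whether $\mathrm{Price}_3$ always vanishes. It is also open whether, for the densities of Section 3, continuous rotational symmetry is the only way for the price to stay bounded below as $\varepsilon\to0$.

**Conclusion.** With two classes, monotonicity, calibration and non-increasing loss can always be achieved together. With three or more they cannot, and the grouping term measures the extent of the conflict.

## Appendix A: Proofs

### A.1 Proof of Proposition 2.1

Identify scores with numbers in $[0,1]$. Let $G$ be the $L^2$ projection of $C$ onto the closed convex cone of non-decreasing functions of $S$. For Lipschitz $h$ and small $|t|$, the variable $G+th(G)$ lies in the cone. Hence $\mathbb E[(C-G)h(G)]=0$ for all such $h$, so $G=\mathbb E[C\mid G]$. Thus $G$ is a calibrated transport. Since $S$ lies in the cone, $\|C-G\|\le\|C-S\|$. ∎

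### A.2 Proof of Theorem 2.3

**Upper bound.** Write $R=\mathrm{Rel}(S)$. The procedure following (2) stops because there are finitely many partitions. For each final block $A$, let $c_A$ be the mean of $C$ on $A$, and put $r_A=c_A-s_A$. Jensen's inequality gives
$$
\sum_AM_A|r_A|^2\le R. \tag{3}
$$
Define $G=c_A$ and $\bar S=s_A$ on block $A$. Then $G$ is calibrated.

Initially $\Phi\le0$, so at termination $\|S-\bar S\|^2\le L\sum_AM_A^2\le L$. Since $G$ is the best blockwise constant approximation of $C$,
$$
\|C-G\|\le\|C-\bar S\|\le\sqrt R+\sqrt L=(1+1/p)\sqrt R .
$$

It remains to show that $G$ is a transport. Take a value $s$ of probability $m$ in block $A$, and another block $B$. Put $\alpha=|s-s_A|$ and $\beta=|s-s_B|$. Moving $s$ to $B$ has three effects:

- The sum of squares in $B$ increases by $mM_B\beta^2/(M_B+m)$.
- The sum of squares in $A$ decreases by at least $m(1+m/M_A)\alpha^2$. The exact decrease is $mM_A\alpha^2/(M_A-m)$, unless $A$ is a singleton, in which case $\alpha=0$.
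- The sum of squared block probabilities changes by $2m(M_B-M_A+m)$.

The move does not decrease $\Phi$. Dividing by $m$ and rearranging,
$$
(\beta^2-2LM_B)-(\alpha^2-2LM_A)\ge\frac{m}{M_B+m}\beta^2+\frac m{M_A}\alpha^2+2Lm. \tag{4}
$$
For each block define
$$
f_A(x)=|x-s_A|^2-2r_A\cdot(x-s_A)-2LM_A .
$$
By (4), and by minimizing the two quadratics below,
$$
\begin{aligned}
f_B(s)-f_A(s)&\ge\Big(\frac{m\beta^2}{M_B+m}-2|r_B|\beta\Big)+\Big(\frac{m\alpha^2}{M_A}-2|r_A|\alpha\Big)+2Lm\\
&\ge2Lm-\frac{(M_B+m)|r_B|^2+M_A|r_A|^2}{m}.
\end{aligned}
$$
By (3) and $M_B\ge p$, the last numerator is at most $R+mR/p$. Since $m\ge p$, this is at most $2m^2R/p^2=2Lm^2$. Hence $f_A(s)\le f_B(s)$.

The function $(|x|^2-f_A(x))/2$ is affine with gradient $c_A$. Let $\varphi$ be the maximum of these functions over all blocks. We have shown that $c_A\in\partial\varphi(s)$ for every $s$ in $A$, so $G$ is a transport. This proves (a) and the upper bound in (b).

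**Lower bound.** Let $S$ be uniform on the vertices of a regular $n$-gon centred at the origin. Let $C=S+\tau JS$ with $\tau>\tan(\pi/n)$. A calibrated transport $G$ lies in the same plane. Put $P=\mathbb E[S\cdot G]$ and $N=\mathbb E[JS\cdot G]$.

Calibration gives $\mathbb E[C\cdot JG]=0$ and $\mathbb E[C\cdot G]=\|G\|^2$. These identities yield
$$
N=\tau P,\qquad\|G\|^2=(1+\tau^2)P .
$$
For $\theta=2\pi/n$, the variable $R_\theta S$ has the law of $S$. Optimality gives $P\ge P\cos\theta+N\sin\theta$, that is, $P\,(\tan(\pi/n)-\tau)\ge0$. Therefore $P\le0$ and $G=0$.

It follows that $\mathrm{Price}(S)/\mathrm{Rel}(S)=(1+\tau^2)/\tau^2$. This tends to $1/\sin^2(\pi/n)$ as $\tau\downarrow\tan(\pi/n)$. ∎

### A.3 Proof of Proposition 3.1

Write $h=w/\rho$. For every locally Lipschitz $\varphi$,
$$
\mathbb E[\nabla\varphi(S)\cdot h(S)]=\int\nabla\varphi\cdot w=0.
$$
Since $S$ has a density, both $S$ and $G$ are almost surely of the form $\nabla\varphi(S)$. Also $\mathbb E[(C-C_G)\cdot h(C_G)]=0$. Consequently,
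$$
\begin{aligned}
\mathbb E[(C-S)\cdot h(S)]&=\mathbb E[(C-G)\cdot h(S)]\\
&=\mathbb E[(C-C_G)\cdot(h(S)-h(C_G))]+\mathbb E[(C_G-G)\cdot h(S)].
\end{aligned}
$$
Apply Cauchy–Schwarz to both terms, and use $\|S-C_G\|\le\sqrt{\mathrm{Rel}(S)}+\sqrt{\mathrm{Grp}(G)}$. ∎

### A.4 Proof of Theorem 3.2

**(a)** Choose $h\in\mathcal V$ with $\mathrm{Lip}(h)=1$ and $a=\mathbb E[v(S)\cdot h(S)]>0$. For a calibrated transport, Proposition 3.1 gives
$$
a\varepsilon+o(\varepsilon)\le\tfrac32\,\mathrm{Grp}(G)+\tfrac12\,\mathrm{Rel}(S).
$$
The error term does not depend on $G$, and $\mathrm{Rel}(S)=O(\varepsilon^2)$. So $c=a/2$ works.

**(b)** Fix a nonzero $h\in\mathcal V$. Uniformly over transports within the budget, Proposition 3.1 gives
$$
\|h\|\sqrt{\mathrm{Rel}(G)}\ge\varepsilon\,\mathbb E[v(S)\cdot h(S)]-o(\varepsilon).
$$
The supremum of $\mathbb E[v(S)\cdot h(S)]/\|h\|$ over such $h$ is $\|v_\circ\|$. This proves the lower bound.

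For the upper bound we use the Helmholtz theorem (Temam, 1977, Chapter I). On a bounded Lipschitz domain, an $L^2$ field orthogonal to all smooth, compactly supported, divergence-free fields is the gradient of an $H^1$ function. This applies to $v-v_\circ$.

Restrictions of functions in $C_c^\infty(\mathbb R^d)$ are dense in $H^1(\Omega)$. Given $\delta>0$, we can therefore choose $f\in C_c^\infty(\mathbb R^d)$ with $\|v-\nabla f\|\le\|v_\circ\|+\delta$. For small $\varepsilon$, the function $|x|^2/2+\varepsilon f$ is strictly convex and its gradient maps $\Omega$ into $\Delta$. Then $G=S+\varepsilon\nabla f(S)$ is an injective transport. Hence $\mathrm{Grp}(G)=0$ and
$$
\mathrm{Rel}(G)=\|G-C_\varepsilon\|^2\le\varepsilon^2(\|v_\circ\|+\delta)^2+o(\varepsilon^2).
$$

**(c)** A transport $G^*$ of smallest Brier loss minimizes $\mathrm{Rel}+\mathrm{Grp}$, by (1). The preceding construction gives
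$$
\mathrm{Rel}(G^*)+\mathrm{Grp}(G^*)\le\varepsilon^2\|v_\circ\|^2+o(\varepsilon^2).
$$
In particular $\mathrm{Grp}(G^*)=o(\varepsilon)$, and (b) supplies the matching lower bound. ∎

### A.5 Proof of Proposition 3.4

We have $\partial_2v_1=-2/(2+x_1x_2)^2\ne0=\partial_1v_2$. So $v$ is not a gradient, and Theorem 3.2(a) gives the lower bound.

Divide $(-1,1)$ into $m$ equal intervals, and let $t(x_1)$ be the midpoint of the interval containing $x_1$. The score $G=(t(S_1),S_2)$ is a subgradient of a separable convex function at $S$, hence a transport. For an interval $I$ with midpoint $t$ and any $x_2$,
$$
\int_I\big(x_1+\varepsilon v_1(x)-t\big)(2+x_1x_2)\,dx_1=x_2|I|\Big(\frac{|I|^2}{12}-\varepsilon\Big).
$$
This is zero when $\varepsilon=1/(3m^2)$. The second coordinates of $G$ and $C_\varepsilon$ agree, so $G$ is calibrated. Finally $|v_1|\le1$, which gives $\mathrm{Grp}(G)\le(1/m+\varepsilon)^2\le6\varepsilon$. ∎

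### A.6 A rigidity lemma

Theorems 4.1 and 4.2 rely on a robust form of Example 2.2. Its last step is an elementary inequality of Korn type.

**Lemma A.1.** *Let $x$ be uniform on the unit disc, let $0<\tau\le1$, and set $\eta=\tau/120$. Let $c=(I+\tau J)x+e$, where $|e|\le\eta$ and $\mathbb Ee=0$. Let $G$ be a function of $x$ with $\mathbb E[c\mid G]=G$, and let $(x',G')$ be an independent copy of $(x,G)$. Suppose that*

*(i) $(x-x')\cdot(G-G')\ge-\eta\,|x-x'|\,|G-G'|$ almost surely;*

*(ii) $|\mathbb E[Jx\cdot G]|\le\eta\,\mathbb E|G|$.*

*Then $G=0$ almost surely.*

*Proof.* Note that $\mathbb EG=0$. Put
$$
\gamma=\mathbb E|G|,\qquad M=\mathbb E[xG^\top],\qquad P=\mathbb E[x\cdot G],\qquad N=\mathbb E[Jx\cdot G].
$$
From $0=\mathbb E[c\cdot JG]=-N+\tau P+\mathbb E[e\cdot JG]$ we obtain $|P|\le2\eta\gamma/\tau$.

The matrix $V=\mathbb E[GG^\top]$ is positive semidefinite and equals $(I+\tau J)M+\mathbb E[eG^\top]$. Its trace is $P+\tau N+\mathbb E[e\cdot G]\le|P|+2\eta\gamma$. Since $I+\tau J$ does not shorten vectors,
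$$
\|M\|_{\mathrm{op}}\le\operatorname{tr}V+\eta\gamma\le|P|+3\eta\gamma .
$$

Let $D=(x-x')\cdot(G-G')$. Then $\mathbb ED=2P$. By (i), the negative part of $D$ has mean at most $4\eta\gamma$. Thus $\mathbb E|D|\le2|P|+8\eta\gamma$.

Set $Z=\mathbb E[Dx'\mid x]$. Expanding $D$ and using $\mathbb E[xx^\top]=I/4$ gives
$$
Z-\mathbb EZ=-Mx-G/4 .
$$
Therefore
$$
\frac\gamma4\le\|M\|_{\mathrm{op}}+2\,\mathbb E|D|\le5|P|+19\eta\gamma\le\frac{29\eta}{\tau}\gamma=\frac{29}{120}\gamma ,
$$
which forces $\gamma=0$. ∎

### A.7 Proof of Theorem 4.1

Take $x$ and $\eta$ as in Lemma A.1. Let $c$ be the point of $\eta\mathbb Z^2$ nearest to $(I+\tau J)x$. The rounding error has norm at most $\eta$, and it has mean zero by symmetry. Set $S=x/4$ and $C=c/4$. Both lie in the disc of radius $0.4$, and
$$
|S-C|\le\tau,\qquad\mathrm{Res}(S)\ge(2^{-1/2}-\eta)^2/16>0.03 .
$$

We now work at unit scale. Let $G=g(x)$ be calibrated, and monotone on a full-measure Borel subset $U_0$ of the open unit disc $U$. By calibration, we may assume that $g$ is planar and bounded on $U_0$. Condition (i) of the lemma holds. It suffices to prove that $\mathbb E[Jx\cdot G]=0$.

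**Step 1: parametrizing the graph.** Extend $g|_{U_0}$ to a maximal monotone relation on $\mathbb R^2$. By Minty's theorem, its graph is parametrized bijectively as $(\xi(z),\zeta(z))$ for $z\in\mathbb R^2$, with $\xi(z)+\zeta(z)=z$. The maps $\xi$ and $\zeta$ are monotone and $1$-Lipschitz. Their level sets are convex, because a maximal monotone relation and its inverse have convex values.

The open set $O=\xi^{-1}(U)$ is bounded. Indeed, for $z\in O$ and $y\in U_0$ we have $(g(y)-\zeta(z))\cdot(y-\xi(z))\ge0$. Letting the direction of $y-\xi(z)$ approach that of $\zeta(z)$ gives $|\zeta(z)|\le\sup_{U_0}|g|$.

**Step 2: $D\xi$ is symmetric almost everywhere on $O$.** Let $E$ be the set of points of $O$ at which $D\xi$ and $D\zeta$ exist and are both invertible. A point $z\in E$ is isolated in its level sets for $\xi$ and for $\zeta$. By convexity, both level sets equal $\{z\}$.

Suppose that $E$ has positive measure. By the area formula, $\xi$ maps subsets of $E$ of positive measure to sets of positive measure. In particular, $\xi(z)\in U_0$ for almost every $z\in E$. Moreover, $c$ takes finitely many values and $\zeta$ is injective on $E$. We can therefore find a compact $F\subset E$ of positive measure, a value $c_0$ and a vector $a$ such that
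$$
\xi(F)\subset U_0,\qquad c=c_0\text{ on }\xi(F),\qquad a\cdot(\zeta-c_0)>0\text{ on }F .
$$
For $y\in U_0$, the conditions $g(y)\in\zeta(F)$ and $y\in\xi(F)$ are both equivalent to $y+g(y)\in F$. Hence
$$
\mathbb E\big[a\cdot(G-c)\,\mathbf 1\{G\in\zeta(F)\}\big]>0,
$$
which contradicts calibration. So $E$ is null.

Almost everywhere on $O$, one of $D\xi$ and $D\zeta=I-D\xi$ is therefore singular. Each has the form $H+tJ$ with $H$ symmetric positive semidefinite, and $\det(H+tJ)=\det H+t^2$. Singularity forces $t=0$, which proves the claim.

**Step 3: the circulation vanishes.** The same determinant formula gives $\det D\xi\ge0$. For almost every $y\in U$, the set $\xi^{-1}(y)$ is finite by the area formula. It is also convex, so it equals $\{y+g(y)\}$. Since $Jy\cdot y=0$, a second use of the area formula gives
$$
\int_UJy\cdot g(y)\,dy=\int_O(J\xi\cdot z)\det D\xi\,dz .
$$
The function $w=(1-|\xi|^2)_+/2$ is Lipschitz with compact support. Almost everywhere, its gradient is $-D\xi^\top\xi$ on $O$ and zero off $O$.

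Every $2\times2$ matrix $A$ satisfies $AJA^\top=(\det A)J$. Also $D\xi^\top z=\nabla(z\cdot\xi)-\xi$, and $J\nabla w$ is divergence-free. The last integral therefore equals
$$
-\int(D\xi^\top z)\cdot J\nabla w=\int\xi\cdot J\nabla w=\int w\,(\partial_2\xi_1-\partial_1\xi_2).
$$
This is zero by Step 2. Lemma A.1 now gives $G=0$. ∎

### A.8 Proof of Theorem 4.2

Let $B$ be the Hessian of $\kappa(s_0,\cdot)$ at $s_0$. For $s$ near $s_0$, the gradient of $\kappa(s,\cdot)$ vanishes at $s$. Differentiating this identity shows that the mixed Hessian of $\kappa$ at $(s_0,s_0)$ is $-B$.

Choose a linear map $W:\mathbb R^2\to\mathbb R^d$ with $W^\top BW=I$, and define
$$
k(x,y)=r^{-2}\kappa(s_0+rWx,\ s_0+rWy).
$$
Let $\eta=\tau/120$. For small $r>0$, the function $k$ is defined and $C^2$ on a neighbourhood of $\{|x|,|y|\le2\}$, where it satisfies
$$
\|\nabla_x\nabla_yk+I\|_{\mathrm{op}}\le\eta. \tag{5}
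$$

Let $x$ be uniform on the unit disc and $c=(I+\tau J)x$. Set $S=s_0+rWx$ and $C=s_0+rWc$. By rotation invariance, $\mathrm{Rel}(S)/\mathrm{Res}(S)=\tau^2/(1+\tau^2)$. A calibrated $\kappa$-transport has the form $s_0+rWG$, where $\mathbb E[c\mid G]=G$, $|G|\le\sqrt2$, and $(x,G)$ is an optimal coupling for $k$.

An optimal coupling for a continuous cost on a compact set is concentrated on a cyclically monotone set for that cost (Villani, 2009, Theorem 5.10). In particular, for an independent copy $(x',G')$, almost surely
$$
k(x,G')+k(x',G)-k(x,G)-k(x',G')\ge0 .
$$
The left side is the average of $-(x-x')^\top\nabla_x\nabla_yk\,(G-G')$ over the product of the segments $[x',x]$ and $[G',G]$. With (5), this gives condition (i) of Lemma A.1.

Next, $\mathbb E\,k(R_\theta x,G)$ is minimal at $\theta=0$, while $\mathbb E\,k(R_\theta x,0)$ is constant in $\theta$. Differentiating both,
$$
\mathbb E\big[Jx\cdot(\nabla_xk(x,G)-\nabla_xk(x,0))\big]=0 .
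$$
By (5), the difference of gradients is within $\eta|G|$ of $-G$. This gives condition (ii), and the lemma with $e=0$ yields $G=0$. ∎

### A.9 Proof of Theorem 5.1

**(a)** Write $R=\mathrm{Rel}(S)$. If $R=0$, use the identity twice. Otherwise, minimize
$$
\Psi(\mathcal T)=\mathbb E\,\mathrm{dist}(S,\mathcal T)^2+4R\,|\mathcal T|
$$
over nonempty finite sets $\mathcal T\subset\Delta$. The penalty bounds the cardinality, so a minimizer exists by compactness.

Let $T_1$ be the point of $\mathcal T$ nearest to $S$, with ties broken in a fixed order. No coupling with the same marginals costs less than $\mathbb E\,\mathrm{dist}(S,\mathcal T)^2$, so $T_1$ is a transport.

Each $a\in\mathcal T$ has $M_a=\mathbb P(T_1=a)>0$, since otherwise deleting $a$ would decrease $\Psi$. Also $\mathbb E[S\mid T_1=a]=a$, since otherwise moving $a$ to this mean would decrease $\Psi$. Deleting $a$ and assigning its cell to another point $b\in\mathcal T$ adds $M_a|a-b|^2$ to the squared error. Minimality therefore gives $M_a|a-b|^2\ge4R$.

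Let $G=\mathbb E[C\mid T_1]$, with values $c_a$. Jensen's inequality gives $M_a|c_a-a|^2\le R$. Hence $|c_a-a|\le|a-b|/2$ for every $b\ne a$, so $a$ is a point of $\mathcal T$ nearest to $c_a$. As before, this makes the coupling $(T_1,G)$ optimal. The score $G$ is calibrated, and
$$
\mathrm{Grp}(G)\le\|C-T_1\|^2\le\big(\sqrt R+\sqrt{\min\Psi}\big)^2 .
$$

If $S$ takes $n$ values, its support shows that $\min\Psi\le4nR$. This proves the second bound.

For the first bound, put $\delta=3R^{1/(d+2)}$. If $\delta>1$, the claimed bound exceeds $1\ge\mathrm{Res}(S)$ and the constant forecast suffices. If $\delta\le1$, take a maximal $\delta$-separated subset of $\Delta$. Since $\Delta$ lies in a unit ball, this set has at most $(3/\delta)^d$ points. Thus
$$
\min\Psi\le\delta^2+4R(3/\delta)^d=13R^{2/(d+2)} .
$$
The claim follows from $R\le R^{2/(d+2)}$, $(1+\sqrt{13})^2<22$ and $d+2=K+1$.

**(b)** Let $T_1$ be the nearest-point projection of $S$ onto a finite net of $\Delta$, and let $G=\mathbb E[C\mid T_1]$. Continuous functions of $S$ approximate $C$ in $L^2$. Hence $\|C-G\|\to0$ as the mesh of the net tends to zero. It remains to reach $G$ from $T_1$ by three transports.

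Place the origin at the centre of $\Delta$. Since $d\ge2$, there are orthonormal vectors $e,f$ such that $t\mapsto e\cdot t$ is injective on the values of $T_1$, and $q\mapsto f\cdot q$ is injective on the values of $G$. Almost every orthonormal pair has this property. For $\delta>0$ small enough that the following scores lie in $\Delta$, set
$$
T_2=\delta(e\cdot T_1)e,\qquad T_3=\delta(f\cdot G)f,\qquad T_4=G .
$$
Each is a function of the previous score.

If one of two variables lies on the line $\mathbb Re$, their inner product is the product of their $e$-coordinates. Their coupling is then optimal whenever these coordinates are comonotone. This holds for $(T_1,T_2)$, whose $e$-coordinates are positively proportional. It holds for $(T_2,T_3)$ because $e\cdot T_3=0$. The same argument along $f$ applies to $(T_3,T_4)$. ∎
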